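\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{otto}{Otto's theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathfrak{W}}
\newcommand{\X}{\mathcal{X}}

\title{\LARGE\bf Online Stochastic Convex Optimization:\\ Endogenous Wasserstein Drift Can Defeat Tracking\\ in Infinite Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow change in an environment is often modelled by bounding the Wasserstein distance between consecutive data distributions. We ask whether such a bound makes it possible to track every stochastic program that can be solved from i.i.d.\ data. The answer is no if the drift is \emph{endogenous}, meaning that each distribution may depend on the samples drawn before it. In every infinite-dimensional normed sample space, we construct a single problem, with a bounded loss that is linear in the decision and Lipschitz in the sample, for which $n$ i.i.d.\ samples give excess risk $O(\sqrt{\log n/n})$. If the distributions are fixed in advance and move by at most $\rho$ per step, its tracking error vanishes with $\rho$. Under endogenous drift with $m$ samples per step, its minimax long-run tracking error is at least $1/(16\sqrt m)$, for every $m$ and every $\rho>0$. Thus, for this problem and $\rho\le m^{-1/2}$, discarding everything but the latest batch is optimal up to a logarithmic factor. In a fixed finite dimension, by contrast, static solvability of a bounded Lipschitz problem implies that its endogenous tracking error vanishes with $\rho$. The construction uses Otto's finite groups without short coset cycles.
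\end{abstract}

\section{Introduction}

Consider a decision maker who faces the sequence of problems
\begin{align*}
\min_{x\in\X}\ F_t(x),\qquad F_t(x):=\E^{w\sim\PP_t}\{f(x,w)\},
\end{align*}
and sees each distribution $\PP_t$ only through $m$ samples. Shames and Farokhi~\cite{SF} proposed to model slow change by requiring consecutive distributions to be within Wasserstein distance $\rho$. For smooth and strongly convex losses, they analysed a proximal-gradient method that pools the last $q$ batches. Their bound is smallest at $q=1$.

One would expect this conclusion to be an artefact of the bound. Suppose that $n$ i.i.d.\ samples solve the static problem to accuracy $\varepsilon_n$, and that the loss is Lipschitz in $w$. The objective changes by $O(q\rho)$ over $q$ steps, and $mq$ samples arrive in that time. So the tracking error ought to be about
\begin{align}\label{eq:heuristic}
\min_{q\ge1}\ \{\varepsilon_{mq}+q\rho\},
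\end{align}
which vanishes with $\rho$. Many results on non-stationary optimization have this form.

We show that this reasoning can fail completely when today's samples influence tomorrow's distribution, as when realized prices or demands affect later ones. We call such drift \emph{endogenous}, and we call a sequence of distributions fixed in advance \emph{exogenous}. Theorem~\ref{thm:main} gives, in every infinite-dimensional normed sample space, one problem with a bounded loss, linear in $x$ and $1$-Lipschitz in $w$, that has the following worst-case expected excess risks.
\begin{center}
\begin{tabular}{ll}
\hline
$n$ i.i.d.\ samples & at most $\varepsilon_n=10\sqrt{\ln(n+1)/n}$\\
exogenous drift, long run & at most $\min_q\{\varepsilon_{mq}+(q+1)\rho\}$\\
endogenous drift, long run & between $1/(16\sqrt m)$ and $\varepsilon_m+2\rho$, for all $\rho>0$\\
\hline
\end{tabular}
\end{center}
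The lower bound applies to all policies, whatever their memory or computing power. Over any fixed finite horizon, it holds even though the minimizer never moves and the total drift is as small as we please. For this problem, $q=1$ is essentially the best choice.

Infinite dimension is necessary for such a failure (Corollary~\ref{cor:dichotomy}). For given $m$ and $\rho$, however, the same bounds occur in every sufficiently large finite dimension. Hence no dimension-free guarantee that vanishes with $\rho$ follows from the static rate alone. Our problem is built for the purpose, the dimensions are enormous, and the loss is not strongly convex. There is no conflict with the bounds of~\cite{SF}.

\section{Related Work}

Guarantees under drift are usually obtained in one of two ways. The first controls a windowed or weighted empirical objective uniformly, possibly after localization. It goes back to Bartlett~\cite{Bartlett} and includes \cite{MM,MU,HW,BN}. Wasserstein concentration, used in~\cite{SF} and extended to weighted independent samples by Keehan, Anderson and Wiesemann~\cite{KAW}, is of this kind. The second uses an online algorithm, as in the restarting principle of Besbes, Gur and Zeevi~\cite{BGZ} and the stochastic gradient analysis of~\cite{CDH}. History-dependent distributions are treated through sequential complexities in~\cite{RST,KM}.

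Neither distribution-free uniform convergence nor adversarial regret is harmed by endogenous drift. A regret bound holds for every sequence. A window of samples can be coupled with an i.i.d.\ sample at average transport cost at most $q\rho$, and this cost bounds the uniform change in the empirical objective. However, a stochastic program can be solvable without uniform convergence~\cite{SSSS}, and it need not admit a no-regret algorithm. These methods therefore leave open whether solvability itself suffices.

The closest negative results concern corrupted data. Lechner, Bie and Kamath~\cite{LBK} separate adaptive from oblivious additive contamination in distribution learning. Larsen, Pabbaraju and Shetty~\cite{LPS} show that adaptively added, correctly labelled points degrade the known optimal classifiers. In the positive direction, Blanc and Valiant~\cite{BV} reduce adaptive to oblivious corruption on finite domains. Those adversaries inspect a sample and then alter it. Here no sample is altered: each distribution is fixed before its batch is drawn, and the decision is scored under that same distribution. We know of no earlier example in which arbitrarily slow Wasserstein drift prevents the tracking of a solvable Lipschitz problem.

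We use several ideas from elsewhere. The groups are due to Otto~\cite{Otto}; see also~\cite{CO}. The way they hide the minimizer resembles threshold secret sharing~\cite{Shamir}. Our static solver is a sample compression scheme~\cite{LW}, and it uses a local form of the fact that minimal separators of chordal graphs are cliques~\cite{Dirac}. The Euclidean embedding uses the mod-$2$ homology cover of a graph, as in~\cite{AGS}.

\section{Wasserstein Distance}

Let $\Xi$ be a closed separable subset of a normed space $(\mathbb B,\|\cdot\|)$. For probability distributions $\PP,\QQ$ on $\Xi$, let $\W(\PP,\QQ)$ be the infimum of $\E\|w-w'\|$ over couplings of $w\sim\PP$ and $w'\sim\QQ$. Every bounded $1$-Lipschitz function $u$ satisfies
\begin{align}\label{eq:dual}
|\E^{\PP}\{u\}-\E^{\QQ}\{u\}|\le\W(\PP,\QQ).
\end{align}
In our lower bounds, each distribution is uniform on finitely many particles, and every particle moves by at most $\rho$ per step. Those bounds therefore hold for Wasserstein distances of all orders, including order $\infty$.

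\section{Online Stochastic Optimization}

\begin{assumption}\label{as:main}
The set $\X$ is convex, and $f:\X\times\Xi\to[0,1]$ is convex in $x$ and $1$-Lipschitz in $w$.
\end{assumption}

Write $F_\PP(x)=\E^{w\sim\PP}\{f(x,w)\}$. The problem has \emph{static rate} $(\varepsilon_n)$ if there are measurable rules $A_n$ such that, for every distribution $\PP$ on $\Xi$ and i.i.d.\ $w_i\sim\PP$,
\begin{align*}
\E\{F_\PP(A_n(w_1,\dots,w_n))\}-\inf_\X F_\PP\le\varepsilon_n .
\end{align*}

An \emph{endogenous environment} with batch size $m$ and drift $\rho$ is a process with a filtration $(\mathcal F_t)$, as follows. The distribution $\PP_t$ is $\mathcal F_{t-1}$-measurable. Batch $t$ is $\mathcal F_t$-measurable and, given $\mathcal F_{t-1}$, consists of $m$ i.i.d.\ draws from $\PP_t$. Finally, $\W(\PP_t,\PP_{t+1})\le\rho$ always. The environment is \emph{exogenous} if the sequence $(\PP_t)$ is deterministic.

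A \emph{policy} computes $x_t$ from the batches before time $t$ and an independent random seed. We measure its \emph{tracking error} by the excess risk
\begin{align*}
e_t:=\E\{F_t(x_t)-\inf_\X F_t\}.
\end{align*}
The minimax long-run error under endogenous drift is
\begin{align*}
\mathcal E(m,\rho):=\inf_{\text{policies}}\ \sup_{\text{environments}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^Te_t .
\end{align*}

We build the hard problem from finite \emph{modules}, one for each triple $(\mu,T,r)$ of positive integers. A module hides a minimizer from batches of size $\mu$ for $T$ steps, with drift of order $r^{-1/2}$. The difficulty is to keep the static problem easy for \emph{all} distributions, at a rate independent of $T$ and $r$.

\paragraph{The group.}
Let $G$ be a group generated by a set $E$ of involutions. For $\alpha\subseteq E$, let $G_\alpha$ be the subgroup generated by $\alpha$. A \emph{coset cycle} of length $n\ge2$ is a cyclic sequence $(z_i,\alpha_i)_{i\in\mathbb Z_n}$ such that, for all $i$,
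\begin{align*}
z_{i+1}\in z_iG_{\alpha_i},\qquad z_iG_{\alpha_{i-1}\cap\alpha_i}\cap z_{i+1}G_{\alpha_i\cap\alpha_{i+1}}=\emptyset .
\end{align*}

\begin{otto}[\cite{Otto}; see also Section 3.1 of \cite{CO}]
For every finite set $E$ and every $N$, there is a finite group $G$, generated by distinct involutions indexed by $E$, that has no coset cycle of length at most $N$. It can be chosen so that sending each generator to the corresponding basis vector defines a homomorphism $G\to\mathbb Z_2^E$.
\end{otto}

Fix $(\mu,T,r)$, put $K=2\mu T$, and call $1,\dots,K$ \emph{locations}. A \emph{history} is a sequence $h=(J_1,\dots,J_s)$, with $0\le s\le T$, of pairwise disjoint sets of at most $\mu$ locations each. These sets are its \emph{blocks}, and they may be empty. The history \emph{uses} the locations in its blocks, and it is \emph{complete} if $s=T$. Let
\begin{align*}
E=\{(\ell,i):\ \ell\text{ is a complete history and }i\text{ is a location not used by }\ell\},
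\end{align*}
and take $G$ from Otto's theorem with $N=8r+4$. For each location $j$, let $y_j:G\to\mathbb Z_2$ be the homomorphism that sends the generator $(\ell,i)$ to $1$ exactly when $i=j$.

A \emph{type} is a pair $(h,j)$, where $h$ is an incomplete history that does not use $j$. Put
\begin{align*}
\alpha(h,j)=\{(\ell,i)\in E:\ \ell\text{ extends }h,\text{ and the block of $\ell$ that follows $h$ contains }j\}.
\end{align*}
A \emph{vertex} is a left coset of $G_{\alpha(h,j)}$, labelled by its type $(h,j)$. Its location is $j$. Distinct vertices are adjacent if they intersect as subsets of $G$. Call this graph $\Gamma$, and let $\Gamma_j$ be the subgraph induced by the vertices with location $j$. Every generator $(\ell,i)\in\alpha(h,j)$ has $i\ne j$. Consequently,
\begin{align}\label{eq:label}
y_j\text{ is constant on the union of the cosets in any connected component of }\Gamma_j .
\end{align}

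Two sets of vertices \emph{touch} if a member of one intersects a member of the other. We identify a vertex with the corresponding singleton. An element $z\in G$ \emph{hits} a set of vertices if it belongs to one of them. Connectedness and diameter of a set of vertices refer to the subgraph of $\Gamma$ that it induces.

\begin{lemma}\label{lem:cosets}
The vertices have the following properties.
\begin{itemize}
\item[(a)] Pairwise intersecting vertices have a common element.
\item[(b)] Distinct vertices with the same location share at most one element.
\item[(c)] Let $R,D$ be connected sets of diameter at most $4r$ that do not touch. If vertices $p,p'$ each touch both $R$ and $D$, then $p\cap p'\ne\emptyset$.
\item[(d)] Let $v_1,\dots,v_k$ have a common element. If, for each $i\ge2$, neither of $v_i$ and $v_1\cap\dots\cap v_{i-1}$ contains the other, then $k\le\mu+1$.
\end{itemize}
\end{lemma}
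\begin{proof}See Appendix~\ref{app:cosets}.\end{proof}

\paragraph{Compression.}
A \emph{ball} is specified by a centre, which is a vertex of some $\Gamma_j$, and an integer radius between $0$ and $r$. It consists of the vertices of $\Gamma_j$ within that distance of the centre in $\Gamma_j$.

Let $B$ be a ball, and let $D$ be a ball or a single vertex. Let $R(B,D)$ be the set of endpoints of the paths in $\Gamma$ that start at the centre of $B$, have length at most $r$, and do not touch $D$. Put
\begin{align*}
C(B,D)=\{v\in B:\ v\text{ touches both }R(B,D)\text{ and }D\}.
\end{align*}
A \emph{program} is a list of instructions of the following three kinds:
\begin{itemize}
\item[(I1)] return the centre of $B$;
\item[(I2)] return the unique vertex of $C(B,D)$ that touches $B'$;
\item[(I3)] stop, and output the unique element common to all vertices of $C(B,D)$.
\end{itemize}
Here $B,B'$ are balls, and $D$ is a ball or the vertex returned by an earlier instruction. A program without (I3) outputs the first element, in a fixed ordering of $G$, that lies in all the returned vertices. The output is undefined if a requested object does not exist or is not unique.

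The next lemma is the main step. Its bound does not depend on $T$, $r$ or $|G|$.

\begin{lemma}\label{lem:compression}
If some element of $G$ hits every ball in a family, then so does the output of a program that has at most $\mu+2$ instructions and names only balls of that family.
\end{lemma}
\begin{proof}See Appendix~\ref{app:compression}.\end{proof}

\paragraph{The samples and the loss.}
For $z\in G$ and a vertex $v$ of $\Gamma_j$, let $d(z,v)$ be the distance in $\Gamma_j$ from $v$ to the vertices that contain $z$. It may be infinite. Set
\begin{align*}
\varphi(z,v)=\max\{0,\,1-d(z,v)/r\}.
\end{align*}

The graphs $\Gamma_j$ need not embed well in Euclidean space, so we pass to a cover. In each component of each $\Gamma_j$, fix a base vertex $o$. A \emph{state over} a vertex $v$ of that component is a set $c$ of its edges whose odd-degree vertices are exactly $o$ and $v$, or none if $v=o$. States are labelled by their component, so each state $c$ determines its vertex $v(c)$. Every vertex has a state over it. Toggling an edge $vv'$ is a bijection from the states over $v$ to the states over $v'$.

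Choose unit vectors $\psi(c)$ in a finite-dimensional Euclidean space with
\begin{align*}
\langle\psi(c),\psi(c')\rangle=
\begin{cases}\exp(-|c\triangle c'|/r),&c,c'\text{ in the same component},\\0,&\text{otherwise}.\end{cases}
\end{align*}
To obtain them, take planar unit vectors $u_0,u_1$ with inner product $\exp(-1/r)$. Let $\psi(c)$ be the tensor product, over the edges of the component, of $u_1$ for the edges in $c$ and $u_0$ for the others. Place different components in orthogonal subspaces.

Now let $\mathbb B$ be infinite-dimensional. By Dvoretzky's theorem~\cite{Dvoretzky}, each module $\kappa=(\mu,T,r)$ has a linear map $\Lambda_\kappa$ from its Euclidean space to $\mathbb B$ with $\|u\|_2\le\|\Lambda_\kappa u\|\le2\|u\|_2$. By Riesz's lemma, there is a bounded family of points $b_\kappa\in\mathbb B$ at mutual distances at least $5$. Let $\Xi$ consist of the points
\begin{align*}
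w_\kappa(a,c)=b_\kappa+a\Lambda_\kappa\psi(c),\qquad a\in[0,1],
\end{align*}
over all modules and states. It is a union of countably many compact sets at mutual distances at least $1$, so it is closed and separable. A point of $\Xi$ determines $\kappa$ and $a$, and it determines $c$ if $a>0$.

A \emph{pure decision} is an element $z$ of the group of some module $\kappa=(\mu,T,r)$. Its \emph{gain} is
\begin{align*}
g(z,w_\kappa(a,c))=\frac{a}{2\sqrt\mu}\,\varphi(z,v(c))
\end{align*}
on its own module, and zero on the other modules. Let $\X$ be the set of finitely supported probability vectors on the pure decisions, and put
\begin{align}\label{eq:loss}
f(x,w)=\sum_zx_z\,\bigl(1-g(z,w)\bigr).
\end{align}

\begin{lemma}\label{lem:lipschitz}
The loss \eqref{eq:loss} satisfies Assumption~\ref{as:main}. If $c,c'$ are states of one component that differ in at most one edge, then $\|w_\kappa(a,c)-w_\kappa(a',c')\|\le2|a-a'|+2\sqrt{2/r}$.
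\end{lemma}
\begin{proof}See Appendix~\ref{app:lipschitz}.\end{proof}

\begin{lemma}\label{lem:static}
For every $n$, there is a rule $A_n$ with the following property. If $w_i\sim\QQ_i$ are independent and $\QQ=\frac1n\sum_{i=1}^n\QQ_i$, then
\begin{align*}
\E\{F_\QQ(A_n(w_1,\dots,w_n))\}-\inf_\X F_\QQ\le10\sqrt{\ln(n+1)/n}.
\end{align*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:static}.\end{proof}

So independent samples are enough, even if they are not identically distributed. We next describe the endogenous environment.

\begin{lemma}\label{lem:hard}
Fix a module $\kappa=(m,T,r)$ and numbers $a_1,\dots,a_T\in[0,1]$. There is an endogenous environment on the times $1,\dots,T$, with batch size $m$, such that:
\begin{itemize}
\item[(a)] $\PP_t$ is uniform on $K$ particles $w_\kappa(a_t,c_t^j)$, and each state $c^j_t$ changes by at most one edge per step;
\item[(b)] one decision minimizes all of $F_1,\dots,F_T$;
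\item[(c)] every policy has $e_t\ge a_t/(8\sqrt m)$ for all $t\le T$, even if $x_t$ may also use batch $t$.
\end{itemize}
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $G$, and let $h_0$ be the empty history. For each location $j$, independently given $\theta$, draw $c_1^j$ uniformly from the states over the vertex of type $(h_0,j)$ that contains $\theta$.

At time $t$, draw $m$ independent uniform locations and report their particles. Let $J_t$ be the set of drawn locations that were never drawn before, and let $h_t=(J_1,\dots,J_t)$. If $t<T$, update the states as follows.
\begin{itemize}
\item If $h_t$ uses $j$, keep $c^j_{t+1}=c_t^j$.
\item Otherwise, toggle the edge from $v(c_t^j)$ to the vertex of type $(h_t,j)$ that contains $\theta$. This edge exists because both vertices contain $\theta$.
\end{itemize}
Let $\mathcal F_t$ be generated by $\theta$, the initial states and the locations drawn up to time $t$. This defines an environment satisfying (a). Every vertex $v(c_t^j)$ contains $\theta$. So $\theta$ earns the largest possible gain, $a_t/(2\sqrt m)$, on every particle, which proves (b).

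For (c), reveal the drawn locations to the policy and condition on those up to time $t$. They are independent of $\theta$ and of the initial states. The remaining observations consist of one state for each $j\in J_s$, $s\le t$. Toggling an edge is a bijection, so, given $\theta$, these states are independent, and the one for $j\in J_s$ is uniform among the states over the vertex $\theta G_{\alpha(h_{s-1},j)}$. Their law depends on $\theta$ only through these cosets.

Let $i$ be a location not used by $h_t$. Complete $h_t$ with empty blocks to a history $\ell$. The generator $\tau=(\ell,i)$ belongs to $\alpha(h_{s-1},j)$ for all $s\le t$ and $j\in J_s$. Hence the bijection $\theta\mapsto\theta\tau$ preserves the law of the observations, and it flips $y_i(\theta)$. So $y_i(\theta)$ is a fair coin given the observations and the seed.

By \eqref{eq:label}, $\varphi(z,v(c_t^i))>0$ implies $y_i(z)=y_i(\theta)$. Every pure decision, and hence every decision, therefore has conditional expected gain at most $a_t/(4\sqrt m)$ on particle $i$. At least half of the $K=2mT$ locations are not used by $h_t$. Thus $e_t\ge\frac12\cdot a_t/(4\sqrt m)$.
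\end{proof}

\begin{theorem}\label{thm:main}
Let $\mathbb B$ be any infinite-dimensional normed space. There are a closed bounded set $\Xi\subset\mathbb B$ and a problem satisfying Assumption~\ref{as:main}, with $f$ linear in $x$, such that the following hold for all $m\ge1$ and $\rho>0$.
\begin{itemize}
\item[(a)] The problem has static rate $\varepsilon_n=10\sqrt{\ln(n+1)/n}$.
\item[(b)] For every $q\ge1$, some policy has $e_t\le\varepsilon_{mq}+(q+1)\rho$ for all $t>q$, in every exogenous environment with drift $\rho$.
\item[(c)] For every $T$, there is an endogenous environment with drift $\rho$ in which one decision minimizes $F_1,\dots,F_T$, and yet every policy has $e_t\ge1/(8\sqrt m)$ for all $t\le T$.
\item[(d)] The minimax long-run error under endogenous drift satisfies
\begin{align*}
\frac1{16\sqrt m}\le\mathcal E(m,\rho)\le\varepsilon_m+2\rho .
\end{align*}
The upper bound is achieved by a policy that uses only the latest batch.
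\end{itemize}
\end{theorem}

\begin{proof}
Take the loss \eqref{eq:loss}. Lemma~\ref{lem:lipschitz} gives Assumption~\ref{as:main}, and Lemma~\ref{lem:static} gives (a).

For (b), apply $A_{mq}$ to the last $q$ batches. They are independent. By \eqref{eq:dual}, their average distribution $\QQ$ satisfies $\sup_\X|F_\QQ-F_t|\le(q+1)\rho/2$. Now use Lemma~\ref{lem:static}. When $q=1$, the same argument works in an endogenous environment after conditioning on $\mathcal F_{t-2}$. This gives the upper bound in (d).

For the lower bounds, choose $r\ge32/\rho^2$, so that $2\sqrt{2/r}\le\rho/2$. Part (c) follows from Lemmas~\ref{lem:lipschitz} and~\ref{lem:hard} with $a_t=1$.

For (d), let $k=\lceil4/\rho\rceil$, $T=2k$ and $a_t=\min\{t,2k-t\}/k$. Concatenate infinitely many independent copies of the environment of Lemma~\ref{lem:hard}. Within a copy, each particle moves by at most $2/k+\rho/2\le\rho$ per step. A copy ends with all particles at $b_\kappa$, and the next begins with all particles within $2/k$ of $b_\kappa$. So the drift is always at most $\rho$. Lemma~\ref{lem:hard} applies to each copy, because the earlier copies can be regarded as part of the seed. The average of $a_1,\dots,a_T$ is $1/2$, which gives the lower bound.
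\end{proof}

Both lower bounds remain valid if the decision may use the current batch, which is the setting called estimation in~\cite{SF}. In (c), $\rho$ is arbitrary for given $T$, so an arbitrarily small total variation budget can force dynamic regret $T/(8\sqrt m)$.

\begin{remark}\label{rem:finite}
For given $m$ and $\rho$, the lower bound in (d) uses a single module. Dvoretzky's theorem embeds that module in every normed space of sufficiently large finite dimension. In every such space, (a), (b) and (d) therefore hold for this $m$ and $\rho$, with $\Xi$ compact and $\X$ a finite-dimensional simplex.
\end{remark}

We now show, by an elementary smoothing and coupling argument, that the dimension must grow as $\rho$ shrinks.

\begin{theorem}\label{thm:finite}
Let $\mathbb B$ have finite dimension $n_w$, and consider a problem that satisfies Assumption~\ref{as:main} and has static rate $(\varepsilon_n)$. For all $m,q\ge1$ and $\rho>0$, there is a policy such that, in every endogenous environment with drift $\rho$,
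\begin{align*}
e_t\le\varepsilon_{mq}+2q\sqrt{mn_w\rho}+2q\rho\qquad\text{for all }t>q.
\end{align*}
\end{theorem}

\begin{proof}
Let $M$ be the kernel that adds to $w$ a uniform point of the ball of radius $\delta$, and then takes a measurably chosen nearest point of $\Xi$. It moves $w$ by at most $2\delta$. If $\|w-w'\|\le2\delta$, the balls of radius $\delta$ around $w$ and $w'$ both contain the ball of radius $\delta-\|w-w'\|/2$ around the midpoint. Comparing volumes and integrating over a coupling gives
\begin{align*}
d_{\rm TV}(\PP M,\QQ M)\le n_w\W(\PP,\QQ)/(2\delta).
\end{align*}
The policy applies $M$ independently to each sample of the last $q$ batches, and then applies $A_{mq}$.

Put $s=t-q$ and condition on $\mathcal F_{s-1}$. Given the preceding perturbed samples, a perturbed sample from batch $s+i$ has a law within $n_wi\rho/(2\delta)$ of $\PP_sM$ in total variation. Coupling the samples one at a time shows that their joint law is within $mn_w\rho q^2/(4\delta)$ of $(\PP_sM)^{\otimes mq}$. Also $\W(\PP_sM,\PP_t)\le2\delta+q\rho$. Excess risks lie in $[0,1]$, so \eqref{eq:dual} gives
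\begin{align*}
e_t\le\varepsilon_{mq}+\frac{mn_w\rho q^2}{4\delta}+4\delta+2q\rho .
\end{align*}
Take $\delta=q\sqrt{mn_w\rho}/4$.
\end{proof}

\begin{remark}
If the drift is at most $\rho$ in total variation, the same coupling needs no smoothing and gives $e_t\le\varepsilon_{mq}+mq^2\rho/2+2q\rho$ in any dimension. By Pinsker's inequality, sufficiently slow Kullback--Leibler drift is harmless as well. The failure in Theorem~\ref{thm:main} is thus a cost of preferring the Wasserstein distance to these measures.
\end{remark}

\begin{corollary}\label{cor:dichotomy}
Fix $m\ge1$. A normed space $\mathbb B$ is finite-dimensional if and only if $\lim_{\rho\to0}\mathcal E(m,\rho)=0$ for every problem with $\Xi\subseteq\mathbb B$ that satisfies Assumption~\ref{as:main} and has a static rate tending to zero.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:finite}, let $\rho\to0$ and then $q\to\infty$. The converse is Theorem~\ref{thm:main}.
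\end{proof}

\section{Illustrative Example}

The mechanism is easiest to see when $\mu=m=1$. Blocks then have at most one element, so $\alpha(h,j)$ and $\alpha(h,j')$ are disjoint for $j\ne j'$. At any one time, the vertices of two particles that have not yet been drawn intersect exactly in $\theta$. Two such samples from the same distribution would reveal the minimizer.

The decision maker receives only one. Before the next is drawn, all the unseen particles move slightly. Since $\alpha(h_t,j')\subseteq\alpha(h_{t-1},j)$ for $j\in J_t$, their new vertices lie inside the vertex just observed. The newly observed vertices therefore form a nested sequence, and the whole past says no more about $\theta$ than the last of them does. Every element of that coset fits all past samples perfectly, while the bits $y_i(\theta)$ at unseen locations remain fair coins.

For instance, take $\rho=10^{-12}$ and $q=10^9$. Theorem~\ref{thm:main} gives long-run error below $0.0025$ in every exogenous environment. Under endogenous drift of the same size, or of any smaller positive size, no policy can guarantee less than $0.0625$.

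\section{Conclusions and Future Work}

In infinite dimension, a bounded Lipschitz convex problem can be solvable at nearly the root-$n$ rate and still fail to be trackable under arbitrarily slow endogenous Wasserstein drift. A bound like \eqref{eq:heuristic} for such drift needs more than a static rate, for example uniform convergence or an online regret guarantee.

We have not determined the dimension at which the failure begins. For fixed $m$ and the static rate of Theorem~\ref{thm:main}, Theorem~\ref{thm:finite} shows that it is at least of order $1/\rho$. Our construction needs vastly more, and it is open whether a polynomial in $1/\rho$ suffices. We also do not know the best dependence on $\rho$ in Theorem~\ref{thm:finite}, or whether the logarithmic gap in Theorem~\ref{thm:main}(d) can be closed.

\appendix

\section{Proof of Lemma~\ref{lem:cosets}}\label{app:cosets}

In this proof, a coset means a left coset of some $G_\alpha$. If $z\in G_\alpha\cap G_\beta$ and $z\notin G_{\alpha\cap\beta}$, then $(1,\alpha),(z,\beta)$ is a coset cycle. Hence $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$. A nonempty intersection of a coset of $G_\alpha$ with a coset of $G_\beta$ is therefore a coset of $G_{\alpha\cap\beta}$.

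It follows that, for $3\le n\le N$, there is no cyclic sequence of cosets $(U_i)_{i\in\mathbb Z_n}$ with
\begin{align}\label{eq:cycle}
U_{i-1}\cap U_i\ne\emptyset,\qquad U_{i-1}\cap U_i\cap U_{i+1}=\emptyset\qquad\text{for all }i.
\end{align}
Indeed, choosing $z_i\in U_{i-1}\cap U_i$ would give a coset cycle.

(a) By the case $n=3$, three pairwise intersecting cosets have a common element. In a larger family, replace two cosets by their intersection. This is a coset that meets all the others, so induction applies.

(b) Distinct vertices of the same type are disjoint. If $h\ne h'$, then $\alpha(h,j)\cap\alpha(h',j)=\emptyset$, because $j$ lies in at most one block of a complete history. The two subgroups then intersect trivially.

(c) Neither $p$ nor $p'$ belongs to $R\cup D$, since $R$ and $D$ do not touch. Suppose that $p\cap p'=\emptyset$. Take a shortest path from $p$ to $p'$ with interior in $R$, and a shortest one with interior in $D$. Each is an induced path of length between $2$ and $4r+2$, and their interiors do not touch. Together they form an induced cycle of length between $4$ and $N$. Its vertices satisfy \eqref{eq:cycle}, a contradiction.

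(d) Assume $k\ge2$. Let $v_i$ have type $(h_i,j_i)$, and write $\alpha_i=\alpha(h_i,j_i)$ and $\beta_i=\alpha_1\cap\dots\cap\alpha_i$. The cosets have a common element, so the hypothesis implies that neither of $\alpha_i$ and $\beta_{i-1}$ contains the other. In particular, $\beta_{k-1}\ne\emptyset$. Hence there is a complete history that, for every $i\le k-1$, extends $h_i$ and has $j_i$ in the following block.

For $i,i'\le k-1$, it follows that $\alpha_i\subseteq\alpha_{i'}$ whenever $h_i$ is longer than $h_{i'}$. Suppose that $i\le k-1$ is the first index with $h_i\ne h_1$. If $h_i$ is longer than $h_1$, then $\alpha_i\subseteq\beta_{i-1}$. If it is shorter, then $\beta_{i-1}\subseteq\alpha_i$. Both are excluded. So $h_1=\dots=h_{k-1}$, and $j_1,\dots,j_{k-1}$ are distinct members of one block. Thus $k-1\le\mu$.

\section{Proof of Lemma~\ref{lem:compression}}\label{app:compression}

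We first prove an auxiliary statement. Note that balls are connected and have diameter at most $2r$.

\begin{lemma}\label{lem:helly}
Let $\mathcal D$ be a family of balls and single vertices, all hit by one element $z$. If a vertex $p$ touches every member of $\mathcal D$, then some element of $p$ hits every member of $\mathcal D$.
\end{lemma}

\begin{proof}
In each $D\in\mathcal D$, take a path of length at most $2r$ from a vertex containing $z$ to a vertex meeting $p$. Let $v_D$ be the first vertex on it that meets $p$. By Lemma~\ref{lem:cosets}(a), it is enough to show that any two vertices $v_D,v_{D'}$ intersect.

Let $R$ consist of the vertices that precede $v_D$ and $v_{D'}$ on their respective paths. If $R$ is empty, both vertices contain $z$. Otherwise $R$ is connected, because both paths start at vertices containing $z$. It has at most $4r$ vertices and does not touch $p$. Both $v_D$ and $v_{D'}$ touch $R$, through a predecessor if there is one, and through $z$ if there is not. Both also touch $p$. So they intersect by Lemma~\ref{lem:cosets}(c).
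\end{proof}

Let $\mathcal B$ be the given family of balls. We maintain a list of vertices that satisfies the hypothesis of Lemma~\ref{lem:cosets}(d), and a program that returns this list with one instruction per vertex. We also maintain that some element $z^*$ of the intersection $U$ of the list hits every ball of $\mathcal B$. Initially the list is empty and $U=G$. The list never has more than $\mu+1$ vertices.

If the current output $z\in U$ hits all the balls, we are done. Otherwise choose $B\in\mathcal B$ that $z$ does not hit. Let $\mathcal D$ consist of the balls of $\mathcal B$ and the vertices of the list. All its members are hit by $z^*$.

\paragraph{Step 1: choosing a vertex.}
Take a shortest path $p_0,p_1,\dots$ in $B$ from its centre to a vertex containing $z^*$. It has length at most $r$ and is an induced path of $\Gamma$. Its last vertex touches every member of $\mathcal D$. Let $p=p_l$ be the first vertex on the path with this property. By Lemma~\ref{lem:helly}, some element of $p\cap U$ hits all the balls.

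\paragraph{Step 2: describing it.}
If $l=0$, instruction (I1) returns $p$. Suppose that $l>0$, and choose $D\in\mathcal D$ that $p_{l-1}$ does not touch.

No earlier vertex of the path touches $D$. Otherwise, let $i<l-1$ be the largest index such that $p_i$ does. Lemma~\ref{lem:cosets}(c), applied to $\{p_{i+1},\dots,p_{l-1}\}$ and $D$, would make $p_i$ and $p_l$ adjacent, although the path is induced.

Thus $p_{l-1}\in R(B,D)$ and $p\in C:=C(B,D)$. The set $R(B,D)$ is connected, has diameter at most $2r$, and does not touch $D$. By Lemma~\ref{lem:cosets}(c), the vertices of $C$ intersect pairwise. There are two cases.
\begin{itemize}
\item For some $B'\in\mathcal B$, the only vertex of $C$ that touches $B'$ is $p$. Then instruction (I2) returns $p$.
\item Every $B'\in\mathcal B$ is touched by some $p'\in C\setminus\{p\}$. All vertices of $C$ have the same location. By Lemma~\ref{lem:cosets}(a) and (b), they have a unique common element $z'$, and any two of them meet only in $z'$. Since $p$ touches $B'$, some element hits both $p$ and $B'$. Apply Lemma~\ref{lem:helly} to this two-member family and the vertex $p'$. It shows that the element of $p\cap p'=\{z'\}$ hits $B'$. So $z'$ hits all the balls. Appending (I3) gives the required program, with at most $\mu+2$ instructions.
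\end{itemize}

\paragraph{Step 3: updating the list.}
It remains to treat the cases in which one instruction returns $p$. Since $z\in U$ does not hit $B$, we have $U\not\subseteq p$.

If $p\not\subseteq U$, append $p$ and its instruction. The hypothesis of Lemma~\ref{lem:cosets}(d) is preserved.

If $p\subseteq U$, replace the whole list by $p$ alone. We must check that its instruction does not refer to the old list. This is clear for (I1). For (I2), the vertex $p_{l-1}$ meets $p\subseteq U$, so it meets every vertex of the old list. Hence $D$ is a ball of $\mathcal B$.

In both cases the new intersection is $p\cap U$. It contains an element that hits all the balls, by Step 1, and it is strictly smaller than $U$. Since $G$ is finite, the procedure terminates.

\section{Proof of Lemma~\ref{lem:lipschitz}}\label{app:lipschitz}

Let $c,c'$ be states of one component, and put $k=|c\triangle c'|$. If $v(c)\ne v(c')$, these two vertices are the only odd-degree vertices of $c\triangle c'$, which therefore contains a path between them. Their distance in $\Gamma_j$ is thus at most $k$. For every $z\in G$,
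\begin{align*}
|\varphi(z,v(c))-\varphi(z,v(c'))|\le\min\{1,k/r\}\le\sqrt{2(1-\exp(-k/r))}=\|\psi(c)-\psi(c')\|_2 .
\end{align*}
For states of different components, the leftmost term is at most $1$ and the rightmost is $\sqrt2$, so the outer inequality still holds. Moreover,
\begin{align*}
\|a\psi(c)-a'\psi(c')\|_2^2=(a-a')^2+aa'\|\psi(c)-\psi(c')\|_2^2 .
\end{align*}
It follows that
\begin{align*}
|a\varphi(z,v(c))-a'\varphi(z,v(c'))|
&\le|a-a'|+\min\{a,a'\}\|\psi(c)-\psi(c')\|_2\\
&\le2\|w_\kappa(a,c)-w_\kappa(a',c')\|.
\end{align*}
So $g(z,\cdot)$ is $1$-Lipschitz within each module. Points of different modules are at distance at least $1$, and $0\le g\le1/2$. Hence $g(z,\cdot)$, and with it $f(x,\cdot)$, is $1$-Lipschitz on $\Xi$. The loss is linear in $x$ and takes values in $[0,1]$.

Finally, if $k\le1$, then $\|\psi(c)-\psi(c')\|_2\le\sqrt{2/r}$. The displacement bound follows from the triangle inequality and $\|\Lambda_\kappa u\|\le2\|u\|_2$.

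\section{Proof of Lemma~\ref{lem:static}}\label{app:static}

\paragraph{The rule.}
If $w_i=w_\kappa(a,c)$ with $a>0$, write $v_i=v(c)$. For $k\in\{0,\dots,n\}$, let the pair $(i,k)$ name the ball with centre $v_i$ and radius $\lfloor rk/n\rfloor$, where $r$ is the parameter of $\kappa$.

For $1\le\mu\le n$, a \emph{description of order} $\mu$ consists of a sample index $i_0$ and a list of at most $\mu+2$ instructions, with balls named by such pairs. It defines a \emph{candidate} if three conditions hold: $w_{i_0}$ lies in a module with first parameter $\mu$, all named balls exist in that module, and the program has an output there. The candidate is that output.

The rule $A_n$ returns a candidate with the largest empirical gain, or a fixed decision if there is no candidate. Write
\begin{align*}
\widehat g(z)=\frac1n\sum_{i=1}^ng(z,w_i),\qquad \bar g(z)=\E^{w\sim\QQ}\{g(z,w)\}.
\end{align*}

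\paragraph{Candidates do not overfit.}
Each argument of an instruction has at most $(n+1)^2$ possible values. Counting a blank, there are at most $4(n+1)^6\le(n+1)^8$ instructions. Since $\mu+2\le3\mu$, there are at most $(n+1)^{25\mu}$ descriptions of order $\mu$. Each refers to at most $10\mu$ samples.

Fix a description and condition on the samples to which it refers. They determine whether it defines a candidate $z$, and which one. The gain of $z$ lies in $[0,1/(2\sqrt\mu)]$, so these samples contribute at most $5\sqrt\mu/n\le5/\sqrt n$ to $\widehat g(z)-\bar g(z)$. The other samples remain independent. By Hoeffding's inequality, their contribution exceeds $u$ with probability at most $\exp(-8\mu nu^2)$.

Take $u=2\sqrt{\ln(n+1)/n}$. Outside an event of probability at most $\sum_{\mu\ge1}(n+1)^{25\mu-32\mu}\le1/n$, every candidate satisfies
\begin{align}\label{eq:deviation}
\widehat g(z)-\bar g(z)\le u+5/\sqrt n .
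\end{align}

\paragraph{Some candidate is nearly optimal.}
By linearity, it suffices to compare $A_n$ with a fixed pure decision $z^*$, from a module $(\mu,T,r)$. If $\mu>n$, then $\bar g(z^*)\le1/(2\sqrt n)$, and the claim holds because gains are nonnegative. Suppose that $\mu\le n$.

For each $i$ with $g(z^*,w_i)>0$, we have $d_i:=d(z^*,v_i)<r$. The ball named by $(i,\lceil nd_i/r\rceil)$ has radius between $d_i$ and $d_i+r/n$, so $z^*$ hits it. If there is at least one such $i$, Lemma~\ref{lem:compression} gives a candidate $z$ that hits all these balls. Then $g(z,w_i)\ge g(z^*,w_i)-1/(2n)$ for every $i$. On the event \eqref{eq:deviation}, the output $\hat z$ of $A_n$ therefore satisfies
\begin{align*}
\bar g(\hat z)\ge\widehat g(z^*)-\frac1{2n}-u-\frac5{\sqrt n}.
\end{align*}
If there is no such $i$, this inequality is trivial, since $\widehat g(z^*)=0$. On the exceptional event we still have $\bar g(\hat z)\ge\widehat g(z^*)-1/2$. As $\E\{\widehat g(z^*)\}=\bar g(z^*)$, we conclude that
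\begin{align*}
\bar g(z^*)-\E\{\bar g(\hat z)\}\le2\sqrt{\frac{\ln(n+1)}n}+\frac5{\sqrt n}+\frac1n\le10\sqrt{\frac{\ln(n+1)}n}.
\end{align*}

\end{document}
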